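# Maximum spacing before maximum margin: Cox regression and the support vector hazards machine in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When predictors outnumber subjects, a risk score can order all observed failures correctly. The Cox fit then turns toward the hard-margin support vector hazards machine (SVHM) as the inverse ridge penalty, or the gradient flow time, $t$ grows. We show that it first settles on a different estimator, which maximizes the product of the spacings between the scores of consecutive failures. For every data set of size $n$ with a well-conditioned kernel matrix and a nonvanishing fraction of untied failures, the Cox fit follows this maximum spacing machine for $n\ll t\ll n^2$ and the SVHM for $t\gg n^2$. The angle between the two machines is bounded away from zero. For the linear kernel, isotropic Gaussian predictors with $p/n\to\kappa>1$, and outcomes depending on finitely many indices, the first range extends to $1\ll t\ll n^2$. In this setting we find the exact limits of both machines under right censoring and, for a single index, the threshold for gradient-based variable selection. For uncensored linear transformation models with finite error variance in the same setting, the Cox fit in the first range is asymptotically at least as accurate as the minimum norm interpolator that knows the transformation. The SVHM lacks this property.

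**Keywords** Implicit bias · Maximum spacing · Normal scores · Partial likelihood · Reproducing kernel · Variable selection

## 1 Introduction

Risk scores for time-to-event data are commonly estimated from a likelihood or from a margin. The proportional hazards model (Cox, 1972) leads to the partial likelihood. The support vector hazards machine (SVHM) of Wang et al. (2016) instead separates the subject who fails from the others at risk, using a time-dependent intercept and no model for the hazard. Jeong et al. (2024) added variable selection to the SVHM by ranking the empirical norms of the partial derivatives of the score. Their main argument for preferring it to Cox regression is that it does not assume proportional hazards, and their simulations use up to 1000 predictors for 100 subjects.

In such dimensions the failures can be ordered perfectly and the partial likelihood has no maximizer. The Cox estimate is then determined by the penalty or the algorithm, and it is unclear whether the proportional hazards assumption still plays any part. To compare the two approaches, one must first know what each of them computes.

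Earlier work describes two extremes. For fixed separable data and losses with exponential tails, vanishing penalties and gradient descent lead to the maximum margin direction (Rosset et al., 2003; Soudry et al., 2018; Ji et al., 2020). For the partial likelihood, that direction is the hard-margin SVHM. At the other extreme, Ye et al. (2022) studied the Cox estimator with $p$ proportional to $n$ in the range where it exists. Massa and Coolen (2024) treated a fixed penalty by statistical mechanics, and Massa (2025) analyzed piecewise exponential models. In between, Liu et al. (2025) showed that the Cox loss approaches its infimum only as the norm diverges, and examined prediction numerically. In regression and classification, it is known that an interpolating estimator can behave as though it minimized a different loss (Shamir, 2022).

Our aim is to identify the Cox fit between these extremes and to compare it with the SVHM. There are three contributions.

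First, for well-conditioned kernel matrices and a nonvanishing fraction of failures, we show that the Cox fit spends a polynomially long period at an estimator that maximizes the geometric mean of the spacings between consecutive failures. The SVHM maximizes the smallest margin. We prove that the two estimators always differ and that the passage between them takes time of order $n^2$. These results are deterministic and assume no survival or censoring model.

Second, for isotropic Gaussian predictors and the linear kernel, we obtain the exact limits of both estimators under censoring. For a single index, this gives a sharp threshold for gradient-based selection.

Third, for uncensored transformation models with these predictors, we prove a counterpart of the theorem of Chernoff and Savage (1958). For every error distribution with finite variance, the Cox fit does at least as well as minimum norm least squares applied to the correctly transformed times. Thus it is the Cox fit, and not the SVHM, that has this distribution-free guarantee.

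Section 2 defines the estimators and states their properties. Section 3 compares them in transformation models, and Sect. 4 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Support vector hazards machine and Cox regression

We observe predictors $X_i\in\mathbb R^p$, times $T_i$ and failure indicators $\Delta_i$. Subjects censored before the first failure belong to no risk set and are discarded. Number the others $1,\dots,n$ by increasing time, placing a failure before any censoring tied with it. Let $1=i_1<\dots<i_q$ be the failures. The $j$th risk set is $\{i:i\ge i_j\}$, and we put $j(i)=\max\{j:i_j\le i\}$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$, with norm $\|\cdot\|$. Write $k_i=k(X_i,\cdot)$, $K=(k(X_i,X_{i'}))$, and $|\cdot|$ for the Euclidean norm. For a score $f\in\mathcal H$ with values $u_i=f(X_i)$, define the margin and the spacings by

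$$m(f)=\min_j\min_{i>i_j}(u_{i_j}-u_i),\qquad g_j(f)=u_{i_{j-1}}-u_{i_j}\quad(2\le j\le q).$$

Without slack, the SVHM requires intercepts $\mu_j$ such that $\mu_j+u_{i_j}\ge1$ and $\mu_j+u_i\le-1$ for $i>i_j$. Its solution is therefore $2f_S$, where

$$f_S=\arg\min\{\|f\|:m(f)\ge1\}.$$

When these constraints are feasible, both weightings in Jeong et al. (2024) give this solution for all sufficiently large costs.

The negative log partial likelihood is

$$L(f)=\sum_{j=1}^q\log\sum_{i\ge i_j}\exp(u_i-u_{i_j}).$$

By the *Cox fit* $f_t$ we mean either the ridge estimator or the gradient flow:

$$f_t=\arg\min_f\Big\{L(f)+\frac{\|f\|^2}{2t}\Big\}\qquad\text{or}\qquad \frac{df_t}{dt}=-\frac12\nabla L(f_t),\quad f_0=0.$$

The factor $1/2$ puts the two on the same clock. Every statement about $f_t$ holds for both unless we say otherwise.

### 2.2 Maximum spacing machine

We define the maximum spacing machine by

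$$f_P=\arg\min\Big\{\frac12\|f\|^2-\sum_{j=2}^q\log g_j(f):\ g_j(f)>0,\ \ u_i\le u_{i_{j(i)}}\text{ if }\Delta_i=0\Big\}.\tag{1}$$

Among scores of the same norm that respect the observed order, it has the largest product of spacings.

The name comes from maximum spacing estimation (Cheng & Amin, 1983; Ranneby, 1984). A product of margins also appears in the analytic center classifier of Trafalis and Malyscheff (2002). Without censoring, (1) is a discretized negative log likelihood for the model in which an unknown increasing transformation of time is a Gaussian process (Snelson et al., 2003). No feature of the proportional hazards model remains in it.

Under condition (A1) below, (1) is feasible, strictly convex and coercive. Introduce intercepts $\mu_j=-u_{i_j}$, so that the constraints read $u_i+\mu_{j(i)}=0$ for failures and $u_i+\mu_{j(i)}\le0$ for censored subjects. Let $a_i$ be their multipliers. For any $r\in\mathbb R^n$ write $B_j(r)=\sum_{i\ge i_j}r_i$. The Karush–Kuhn–Tucker conditions give

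$$f_P=-\sum_ia_ik_i,\quad \sum_ia_i=0,\quad a_i\ge0\text{ if }\Delta_i=0,\quad B_j(a)=\frac1{g_j(f_P)}\ \ (j\ge2).\tag{2}$$

By complementary slackness,

$$\|f_P\|^2=\sum_ia_i\mu_{j(i)}=\sum_{j\ge2}B_j(a)g_j(f_P)=q-1.$$

### 2.3 Properties of the Cox fit

We use two conditions on the data set.

(A1) There is a constant $A$ such that $|r|^2\le r^TKr\le A|r|^2$ whenever $\sum_ir_i=0$.

(A2) The failure times are distinct, and $q\ge\max(2,\nu n)$ for a constant $\nu>0$.

Condition (A1) bounds the condition number of the centered kernel matrix. The lower constant is a normalization, since rescaling the kernel only rescales $t$. Consider standard Gaussian predictors with $p/n\to\kappa\in(1,\infty)$. After rescaling, (A1) holds with probability tending to one for the linear kernel. It also holds for the kernel $\exp(-|x-x'|^2/p)$, by the approximation of El Karoui (2010). Condition (A2) places no restriction on which subjects are censored.

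Below, $C$ denotes constants that depend only on $A$ and $\nu$. We measure how concentrated the multipliers are by

$$\Omega(t)=\frac1n\sum_ia_i^2\min(1,a_i^2/t).$$

Since $|a|^2\le\|f_P\|^2\le n$, we always have $\Omega(t)\le n/t$.

**Proposition 1** *Under (A1) and (A2), for $3\le t\le n^2$,*

$$\frac{\|t^{-1/2}f_t-f_P\|^2}{\|f_P\|^2}\le C\Big\{\frac{\log t}{\sqrt t}+\Omega(t)^{1/2}+\Big(\frac t{n^2}\Big)^{1/6}\Big\}.$$

Proposition 1 shows that the Cox fit grows like $\sqrt t$ in the fixed direction $f_P$ throughout $n\ll t\ll n^2$. If no set of $o(n)$ subjects carries a fixed share of $|a|^2$, this period begins as soon as $t\gg1$.

**Remark 1** For the ridge estimator with $t\ge4n$, the proof gives the bound $C_\nu\{t^{-1/2}\log t+(At/n^2)^{1/6}\}$, where $C_\nu$ does not depend on $A$. The maximum spacing period therefore exists whenever the condition number is $o(n)$.

**Proposition 2** *Assume (A1) and (A2).*

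*(a) If $t\ge Cn^2$ and $\ell=\log(t/n^2)$, then*

$$\frac{\|\ell^{-1}f_t-f_S\|^2}{\|f_S\|^2}\le C\,\frac{\log\ell}{\ell}.$$

*(b) If $n\ge C$, then $\big\|f_P/\|f_P\|-f_S/\|f_S\|\big\|\ge1/C$.*

Together, the propositions show that $n^2$ is the exact order of the time at which the Cox fit settles on the SVHM. This holds for every sequence of data sets satisfying (A1) and (A2), and not merely in the worst case. Binary classification has no such universal delay: with $K=I$ and no intercept, logistic regression has the maximum margin direction at every $t>0$ by symmetry.

### 2.4 Prediction and gradient-based variable selection

We now let the observations be independent and identically distributed, with $n$ the full sample size.

(A3) $X\sim N(0,I_p)$, $p/n\to\kappa\in(1,\infty)$, and $k(x,x')=2x^Tx'/\{(\sqrt\kappa-1)^2n\}$.

(A4) Let $V=\Theta^TX$, where $\Theta$ is a $p\times d$ matrix with orthonormal columns and $d$ is fixed. The triple $(V,T,\Delta)$ has a fixed law and is independent of $X-\Theta V$. Moreover $P(\Delta=1)>0$, the function $F(s)=P(T\le s\mid\Delta=1)$ is continuous, and $U=F(T)>0$ almost surely.

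Condition (A4) lets failure and censoring depend arbitrarily on $d$ indices. The requirement $U>0$ excludes only subjects censored before any failure can occur. Given $\Delta=1$, the variable $U$ is uniform on $(0,1)$. With probability tending to one, (A3) and (A4) imply (A1) and (A2).

Write $[z]_1=z$ and $[z]_0=\max(z,0)$. Consider nondecreasing, left-continuous, square-integrable functions $h$ on $(0,1]$, allowing $h(1)=\infty$. For such $h$ and $c\in\mathbb R^d$, let $\sigma(c,h)$ be the unique root $\sigma\ge0$ of

$$E\big[c^TV+h(U)+\sigma Z\big]_\Delta^2=\kappa\sigma^2,\tag{3}$$

where $Z$ is an independent standard normal variable. Put $\sigma(c,h)=\infty$ if the expectation is infinite. With $h'$ the almost everywhere derivative, define

$$\mathcal C_P=\Big\{h:\int_0^1\log h'\ge0\Big\},\qquad\mathcal C_S=\{h:h'\ge1\text{ a.e.}\}.$$

For $\bullet\in\{P,S\}$, the limiting problem is

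$$\min_{c\in\mathbb R^d,\ h\in\mathcal C_\bullet}\ |c|^2+\sigma(c,h)^2.\tag{4}$$

**Proposition 3** *Assume (A3) and (A4). The minimum in (4) is attained and positive, and all minimizers give the same pair $(c,\sigma(c,h))=(c_\bullet,\sigma_\bullet)$. The coefficient vector $\widehat\beta$ of the linear score $f_\bullet$ satisfies*

$$\frac{\widehat\beta}{|\widehat\beta|}=\Theta\widehat c+\widehat\sigma\xi,\qquad(\widehat c,\widehat\sigma)\longrightarrow\frac{(c_\bullet,\sigma_\bullet)}{(|c_\bullet|^2+\sigma_\bullet^2)^{1/2}}\quad\text{in probability}.\tag{5}$$

*Here $\xi$ is uniform on the unit sphere orthogonal to the columns of $\Theta$, and is independent of $(\widehat c,\widehat\sigma)$. For deterministic $t=t_n$, the Cox fit satisfies (5) with $\bullet=P$ if $t\to\infty$ and $t/n^2\to0$, and with $\bullet=S$ if $t/n^2\to\infty$.*

Proposition 3 determines the limiting joint law of the outcome and the normalized score of a new subject. It also determines the performance of gradient-based selection, because the empirical norm of the $l$th partial derivative of the score is $|\widehat\beta_l|$.

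**Corollary 1** *In Proposition 3, let $d=1$, $\Theta=\beta^*$ and $c_\bullet\ne0$. Suppose that the support $\mathcal M$ of $\beta^*$ has size $p^{o(1)}$ and that*

$$\min_{l\in\mathcal M}|\beta_l^*|=(x+o(1))\sqrt{2\log p/p}.$$

*The probability that the $|\mathcal M|$ largest gradient norms are those of $\mathcal M$ tends to one if $x>\sigma_\bullet/|c_\bullet|$, and to zero if $x<\sigma_\bullet/|c_\bullet|$.*

## 3 Comparison in transformation models

Assume (A3), no censoring, and

$$H(T)=-\vartheta V+\varepsilon,\qquad V=X^T\beta^*,\quad|\beta^*|=1.\tag{6}$$

Here $H$ is strictly increasing, $\vartheta>0$, and $\varepsilon$ is independent of $X$ with finite variance. The function $H$, the constant $\vartheta$ and the law of $\varepsilon$ do not depend on $n$. This family includes the proportional hazards and proportional odds models, and the accelerated failure time models with finite error variance.

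As a benchmark we take the *oracle interpolator*, which knows $H$. It is the vector $\beta$ of least norm for which $X_i^T\beta+H(T_i)$ is constant in $i$, that is, ridgeless least squares with an intercept (Hastie et al., 2022). We index it by $O$.

**Proposition 4** *Assume (A3) and (6), with no censoring. For $\bullet\in\{O,P,S\}$, the cosine of the angle between the estimator and $\beta^*$ converges in probability to*

$$\rho_\bullet\Big\{\frac{\kappa-1}{\kappa(\kappa-\rho_\bullet^2)}\Big\}^{1/2}.\tag{7}$$

*Here $\rho_O=\vartheta/\operatorname{sd}\{H(T)\}$, and otherwise $\rho_\bullet=-\operatorname{corr}\{h(U),V\}$ for a minimizer $h$ of (4). Moreover:*

*(a) $\rho_P\ge\rho_O$, with equality if and only if $\varepsilon$ is normal or constant;*

*(b) $\rho_S^2\ge(108/125)\rho_O^2$, and $\rho_S<\rho_O$ if $\varepsilon$ is normal.*

*The limiting concordance index is strictly increasing in $\rho_\bullet$, and the threshold of Corollary 1 is strictly decreasing in $\rho_\bullet$.*

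By Proposition 3, part (a) applies to the Cox fit for all $1\ll t\ll n^2$. That fit loses nothing against the oracle by not knowing $H$, even when hazards are far from proportional. In the log-normal accelerated failure time model, it is strictly better than the SVHM at both prediction and selection.

The proof shows that $f_P$ is at least as accurate as interpolation of normal scores, and $f_S$ at least as accurate as interpolation of Wilcoxon scores. The two bounds correspond to those of Chernoff and Savage (1958) and Hodges and Lehmann (1956) for rank tests. We do not claim that $\rho_P\ge\rho_S$ for every error distribution.

## 4 Discussion

For well-conditioned kernel matrices, weakly regularized Cox regression and the SVHM are both margin methods. They differ in how the spacings are aggregated. This difference persists until $t$ has order $n^2$, and in the Gaussian setting it changes the limiting concordance and the signal needed for selection.

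Several cases remain open. We have not described bounded $t$, the transition $t\asymp n^2$, or the SVHM with nonzero slack. Propositions 1 and 2 allow general kernels and arbitrary censoring patterns. Proposition 3 allows censoring but needs the linear kernel and isotropic Gaussian predictors, and Proposition 4 also excludes censoring. We have not examined finite samples numerically.

## Appendix: Proofs

### A.1 Preliminary lemmas

We use two consequences of (A1).

(F1) For every $z\in\mathbb R^n$ there is $f\in\mathcal H$ with $\|f\|\le|z|$ and $f(X_i)-z_i$ constant in $i$. This follows by inverting the centered kernel matrix.

(F2) Every $f$ satisfies $\sum_i(u_i-\bar u)^2\le A\|f\|^2$. This follows from $\sum_i(u_i-\bar u)^2=\langle f,\sum_i(u_i-\bar u)k_i\rangle$.

Put $w_j=\min(j-1,q-j+1)$. At least $w_j$ failures lie on each side of the $j$th spacing, so (F2) gives

$$\sum_{j\ge2}w_jg_j(f_P)\le\sum_j|f_P(X_{i_j})-\bar u|\le\sqrt A\,n,\tag{8}$$

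where $\bar u$ is the mean of the values of $f_P$.

The first lemma rewrites the profile likelihood of Breslow (1974) in terms of time-dependent intercepts. Let $\varphi_\Delta(z)=e^z-\Delta(1+z)$ and $\psi(g)=-\log(1-e^{-g})$. Call $r\in\mathbb R^n$ *admissible* if $\sum_ir_i=0$, $r_i\ge-\Delta_i$ for all $i$, and $B_j(r)>0$ for $j\ge2$.

**Lemma 1** *For every $f$,*

$$L(f)=\min_{\mu_1<\dots<\mu_q}\Big\{\sum_i\varphi_{\Delta_i}(u_i+\mu_{j(i)})+\sum_{j\ge2}\psi(\mu_j-\mu_{j-1})\Big\}.\tag{9}$$

*For every admissible $r$,*

$$L(f)\ge\sum_ir_iu_i+\sum_{j\ge2}\{1+\log B_j(r)\}-|r|^2.\tag{10}$$

*Proof* Put $\lambda_1=e^{\mu_1}$ and $\lambda_j=e^{\mu_j}-e^{\mu_{j-1}}$. The expression in braces in (9) equals

$$\sum_j\Big\{\lambda_j\sum_{i\ge i_j}e^{u_i}-\log\lambda_j-1-u_{i_j}\Big\}.$$

Minimizing over each $\lambda_j>0$ gives $L(f)$.

For $r\ge-\Delta$ we have $\sup_z\{rz-\varphi_\Delta(z)\}=(\Delta+r)\log(\Delta+r)-r\le r^2$. For $B>0$ we have $\psi(g)\ge-\log g\ge1+\log B-Bg$. Insert both bounds in (9). The intercepts cancel because $\sum_ir_i\mu_{j(i)}=\sum_{j\ge2}B_j(r)(\mu_j-\mu_{j-1})$. ∎

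We wish to apply (10) to $a/\sqrt t$, but some of its entries may lie below $-1$. The next lemma repairs this.

**Lemma 2** *Let $r=a/\sqrt t$ and $\tau=\sum_ir_i^2I(|r_i|>1/2)$. There is an admissible $r^*$ with*

$$|r^*-r|\le3\sqrt\tau,\qquad\sum_{j\ge2}\log B_j(r^*)\ge\sum_{j\ge2}\log B_j(r)-4\tau.$$

*Proof* Put $D=\sum_i(-r_i-1/2)_+\le\tau$. If $D=0$, take $r^*=r$.

Otherwise, note from (2) that every tail sum of $r$ is nonnegative and the total is zero. The monotone coupling of its negative and positive parts therefore gives numbers $x_{ii'}\ge0$, for $i<i'$, with row sums $(-r_i)_+$ and column sums $(r_{i'})_+$. Scale down each row whose sum exceeds $1/2$ so that its sum is $1/2$. This removes total mass $D$. Let $r'$ be the new column sums minus the new row sums.

Each $r_i'$ lies between $0$ and $r_i$, and

$$r_i'\ge-\tfrac12,\qquad\sum_i|r_i-r_i'|=2D,\qquad B_j(r')\ge(B_j(r)-D)_+.$$

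Splitting according to whether $|r_i|>1/2$ gives $|r-r'|^2\le\tau+D$.

Let $r''$ be supported on the failures, with $B_j(r'')=\min(D,w_j/2)$ for $1\le j\le q$. Then $\sum_ir_i''=0$, $|r_i''|\le1/2$ and $\sum_i|r_i''|\le2D$. Hence $|r''|^2\le D$.

The vector $r^*=r'+r''$ satisfies $B_j(r^*)\ge\min\{1,w_j/(2D)\}B_j(r)$. It is therefore admissible, and it satisfies the first bound. The second follows from

$$\sum_{j\ge2}\log_+\frac{2D}{w_j}\le2\int_0^{2D}\log\frac{2D}x\,dx=4D.\qquad∎$$

By (F1), choose $v\in\mathcal H$ with $\|v\|\le\sqrt n$ and $v(X_i)-(1-\Delta_i)$ constant. Define

$$y_t=\sqrt t\,f_P,\qquad\widetilde y_t=y_t-(\log t)v,\qquad\omega(t)=\frac1n\sum_ia_i^2I(4a_i^2>t).$$

**Lemma 3** *There is an absolute constant $C_0$ such that, for $t\ge3$ and all $f$,*

$$L(\widetilde y_t)-L(f)\le\frac{\langle y_t,f-y_t\rangle}t+C_0\|f\|\sqrt{\frac{An\omega(t)}t}+C_0n\Big\{\frac1t+\Big(\frac{At}{n^2}\Big)^{1/6}\Big\}.$$

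*Proof* In Lemma 2, $\tau=n\omega(t)/t\le|r|^2\le n/t$. We also have $\sum_ir_ik_i=-y_t/t$, $B_j(r)=1/g_j(y_t)$ and $q-1=\|y_t\|^2/t$. Applying (10) to $r^*$ and using (A1) gives

$$L(f)\ge-\sum_{j\ge2}\log g_j(y_t)-\frac{\langle y_t,f-y_t\rangle}t-3\|f\|\sqrt{A\tau}-\frac{20n}t.$$

For $\widetilde y_t$, take $\mu_j=-\widetilde y_t(X_{i_j})$ in (9). In the first sum, each failure contributes zero and each censored subject at most $1/t$. The spacings are those of $y_t$, and $\psi(g)+\log g\le\log(1+g)\le3g^{1/3}$. Thus

$$L(\widetilde y_t)\le-\sum_{j\ge2}\log g_j(y_t)+\frac nt+3\sum_{j\ge2}g_j(y_t)^{1/3}.$$

By Hölder's inequality and (8), the last sum is at most

$$\Big(\sum_{j\ge2}w_jg_j(y_t)\Big)^{1/3}\Big(\sum_{j\ge2}w_j^{-1/2}\Big)^{2/3}\le(n\sqrt{At})^{1/3}(4\sqrt n)^{2/3}.$$

Subtracting the two bounds proves the lemma. ∎

### A.2 Proof of Proposition 1

Put $\delta(t)=\omega(t)^{1/2}+t^{-1/2}\log t+(t/n^2)^{1/6}$. On $[3,n^2]$ we have $t^{-1/2}\le\delta(t)\le3$. Since $\omega$ is nonincreasing,

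$$\omega(t)^{1/2}\le\frac1t\int_0^t\omega^{1/2}\le\Big(\frac1t\int_0^t\omega\Big)^{1/2}\le2\Omega(t)^{1/2}.\tag{11}$$

*Ridge estimator.* Compare the objective at $f_t$ and at $\widetilde y_t$, and apply Lemma 3. This gives

$$\frac{\|f_t-y_t\|^2}{2t}\le\frac{\|\widetilde y_t\|^2-\|y_t\|^2}{2t}+C\|f_t\|\sqrt{\frac{n\omega(t)}t}+Cn\delta(t).$$

Now $\|y_t\|\le\sqrt{nt}$ and $\|\widetilde y_t-y_t\|\le\sqrt n\log t$. So $x=\|f_t-y_t\|/\sqrt{nt}$ satisfies $x^2\le C\delta(t)(1+x)$, and hence $x^2\le C\delta(t)$. The claim follows from (11) and $\|f_P\|^2\ge\nu n/2$.

If $t\ge4n$, then $\omega(t)=0$. The same comparison, with $A$ kept explicit as in Lemma 3, gives Remark 1.

*Gradient flow.* Let $\pi_{ji}=e^{u_i}/\sum_{i'\ge i_j}e^{u_{i'}}$ and $M_i=\Delta_i-\sum_{j\le j(i)}\pi_{ji}$. Then

$$\nabla L(f)=-\sum_iM_ik_i,\qquad\sum_iM_i=0.\tag{12}$$

At $f=0$ we have $|M_i|\le2+\log\{n/(n-i+1)\}$, so $\|\nabla L(0)\|\le C\sqrt n$. The gradient norm of a convex function is nonincreasing along its flow. Hence $\|f_3\|\le C\sqrt n$.

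Let $\Gamma(t)=\|f_t-\widetilde y_t\|^2$, so that $\Gamma(3)\le Cn$. Convexity and Lemma 3 give

$$\begin{aligned}\Gamma'(t)&\le L(\widetilde y_t)-L(f_t)-\frac{\langle y_t-2v,f_t-\widetilde y_t\rangle}t\\&\le\frac{\langle y_t,\widetilde y_t-y_t\rangle+2\langle v,f_t-\widetilde y_t\rangle}t+C\|f_t\|\sqrt{\frac{n\omega(t)}t}+Cn\delta(t)\\&\le C\delta(t)\big\{n+\sqrt{n\Gamma(t)/t}\big\}.\end{aligned}$$

Since $\delta\le3$, the derivative of $\{\Gamma(t)+nt\}^{1/2}$ is at most $C\sqrt{n/t}$. Thus $\Gamma(t)\le Cnt$, and substituting back gives $\Gamma'(t)\le Cn\delta(t)$. Therefore

$$\frac{\|f_t-y_t\|^2}{nt}\le\frac Ct\Big\{\log^2t+\int_3^t\delta\Big\},$$

and (11) completes the proof. ∎

### A.3 Proof of Proposition 2

*(a)* We first record four facts.

Interpolating $z_i=-i$ in (F1) gives $\|f_S\|^2\le n^3$. By (F2), $A\|f_S\|^2\ge q(q^2-1)/12$. Thus $n^3/C\le\|f_S\|^2\le n^3$.

Under $f_S$, the failures preceding any subject exceed its score by at least $1,2,\dots$. For $\ell\ge1$ this gives

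$$L(\ell f_S)\le n\sum_{s\ge1}e^{-s\ell}\le2n^3/t.\tag{13}$$

Since $f_S$ is the projection of zero on $\{m\ge1\}$,

$$\langle f_S,f\rangle\ge m(f)\|f_S\|^2\quad\text{whenever }m(f)>0.\tag{14}$$

Finally, in the notation of (12),

$$1-\pi_{ji_j}\le\sum_{j'\le j}\sum_{i>i_j}\pi_{j'i}=\sum_{i\le i_j}M_i\le\sqrt n\,\|\nabla L(f)\|.$$

If the right side is at most $1/2$, it follows that $m(f)\ge-\log(2\sqrt n\|\nabla L(f)\|)$.

For the ridge estimator, (13) gives $\|f_t\|^2\le\ell^2\|f_S\|^2+4n^3$. Hence

$$\|\nabla L(f_t)\|\le C\ell n^{3/2}/t,\tag{15}$$

because $\nabla L(f_t)=-f_t/t$. So $m(f_t)\ge\ell-2\log\ell>0$ once $\ell$ exceeds a constant $\ell_0\ge3$. By (14),

$$\|f_t-\ell f_S\|^2\le4\ell\log\ell\,\|f_S\|^2+4n^3,$$

which proves the claim.

For the flow and any fixed $y$, the derivative of $\|f_t-y\|^2$ is at most $L(y)-L(f_t)$. Since $L(f_t)$ is nonincreasing,

$$tL(f_t)+\|f_t-y\|^2\le\|y\|^2+tL(y).$$

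With $y=\ell f_S$, the right side is at most $C\ell^2n^3$. Also $(t/4)\|\nabla L(f_t)\|^2\le L(f_{t/2})$. Thus (15) and the margin bound hold again. Now let $\ell$ vary with $t$. By (13) and (14), for $\ell\ge\ell_0$,

$$\frac d{dt}\|f_t-\ell f_S\|^2\le L(\ell f_S)-\frac2t\langle f_S,f_t-\ell f_S\rangle\le\frac{Cn^3\log\ell}t.$$

At $\ell=\ell_0$ the squared distance is at most $Cn^3$. Integrating from there proves (a).

*(b)* The optimality conditions for $f_S$ give $f_S=\sum_{j,\,i>i_j}\alpha_{ji}(k_{i_j}-k_i)$, with $\alpha_{ji}\ge0$ supported on the tight constraints. A constraint with $i>i_{j+1}$ has margin at least two and is not tight. Collect coefficients as $f_S=-\sum_ia_i^Sk_i$. Then $\sum_i a_i^S=0$ and $B_j(a^S)=\alpha_{j-1,i_j}$, so

$$B_j(a^S)>0\quad\Longrightarrow\quad g_j(f_S)=1.\tag{16}$$

Write $B_j=B_j(a)$ and $\gamma=\nu^2/(8\sqrt A)$. From (2), (8) and $\sum_jw_j\ge q^2/8$, we get $\max_jB_j\ge\gamma n$. We also have $B_1=0$. Since censored subjects have $a_i\ge0$,

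$$B_{j'}-B_j\le\sqrt{(j'-j)n}\qquad(j<j').$$

Let $N=\lfloor\gamma^2n/64\rfloor$, which is positive for large $n$. For $x\in\{\gamma,\gamma/2\}$, the first index with $B_j\ge xn$ is at least $16N+1$. On the $N$ indices preceding it,

$$(x-\gamma/8)n\le B_j<xn.$$

This gives two blocks of $N$ consecutive indices with $B_j\ge3\gamma n/8$. On one block $g_j(f_P)\le8/(7\gamma n)$, and on the other $g_j(f_P)\ge2/(\gamma n)$.

Fix $\varrho>0$ and suppose $\|f_P-\varrho f_S\|<\gamma\sqrt n/4$. By (A1), $|B_j-\varrho B_j(a^S)|<\gamma n/4$. So (16) shows that $\varrho f_S$ has spacing $\varrho$ on both blocks. On at least one block, the spacings of $f_P-\varrho f_S$ therefore have constant sign and modulus at least $1/(3\gamma n)$. By (F2),

$$A\|f_P-\varrho f_S\|^2\ge\frac{N^3}{12(3\gamma n)^2}.$$

In all cases $\|f_P-\varrho f_S\|\ge\sqrt n/C$. Taking $\varrho=\|f_P\|/\|f_S\|$ proves (b). ∎

### A.4 Proof of Proposition 3

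Write $X_i^T\beta=c^TV_i+(W\theta)_i$, with $|\beta|^2=|c|^2+|\theta|^2$. The matrix $W$ is $n\times(p-d)$, has independent standard normal entries, and is independent of all $(V_i,T_i,\Delta_i)$. With probability tending to one, the singular values of $W$ and of the design matrix lie between two positive multiples of $\sqrt n$. Only $o_P(n)$ subjects are discarded, because $U>0$.

The function $s\mapsto(E[c^TV+h(U)+sZ]_\Delta^2)^{1/2}$, when finite, is 1-Lipschitz. Since $\kappa>1$, the root in (3) is unique, and $\sigma(c,h)\le s$ exactly when this function is at most $\sqrt\kappa\,s$. In particular, $\sigma$ is convex in $(c,h)$.

For a set $J$ of subjects, $b\in\mathbb R^n$ and $s\ge0$, define

$$\begin{aligned}D_J(b,s)&=\min_{|\theta|\le s}\Big\{\frac1n\sum_{i\notin J}[b_i+(W\theta)_i]_{\Delta_i}^2\Big\}^{1/2},\\ \bar D_J(b,s)&=\Big(\Big\{\frac1n\sum_{i\notin J}E_Z[b_i+sZ]_{\Delta_i}^2\Big\}^{1/2}-\sqrt\kappa\,s\Big)_+.\end{aligned}$$

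**Lemma 4** *Fix $R<\infty$ and a sequence $\delta_n\to0$. Then $D_J(b,s)-\bar D_J(b,s)\to0$ in probability, uniformly over $|J|\le\delta_nn$, $s\le R$, and $b_i=c^TV_i+z_i$ with $|c|\le R$ and $-R\sqrt n\le z_1\le\dots\le z_n\le R\sqrt n$.*

*Proof* We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015), as Montanari et al. (2019) did for binary margins. It states the following. Let $\theta$ and $r$ range over compact convex sets, let $\mathbf Z,\mathbf Z'$ be independent standard normal vectors, and put

$$\Psi=\min_\theta\max_r r^T(W\theta+b),\qquad\Psi'=\min_\theta\max_r\{|\theta|\,r^T\mathbf Z+|r|\,\theta^T\mathbf Z'+r^Tb\}.$$

Then $P(|\Psi-x|>\eta)\le2P(|\Psi'-x|\ge\eta)$ for all $x$ and all $\eta>0$.

Condition on the $(V_i,T_i,\Delta_i)$. Take the sets $|\theta|\le s$ and

$$|r|\le1,\qquad r_i=0\ \ (i\in J),\qquad r_i\ge0\ \ (\Delta_i=0).$$

Then $\Psi=\sqrt n\,D_J(b,s)$. With probability tending to one, every allowed $J$ omits some failure, and in that case

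$$\Psi'=\min_{0\le s'\le s}\Big(\Big\{\sum_{i\notin J}[b_i+s'\mathbf Z_i]_{\Delta_i}^2\Big\}^{1/2}-s'|\mathbf Z'|\Big)_+.$$

Except with exponentially small probability, $|\mathbf Z'|\ge|\mathbf Z|$, and then the minimum occurs at $s'=s$. Both terms are $R$-Lipschitz functions of the Gaussian vectors. By Gaussian concentration, for each $\eta>0$ the probability that $|D_J-\bar D_J|>\eta$ is exponentially small in $n$, uniformly in $(J,b,s)$.

Round $c$, $s$ and the $z_i$ to a grid of mesh $\eta$. With probability tending to one, this changes $D_J$ and $\bar D_J$ by $O(\eta)$. There are at most $(n+1)^{O(\sqrt n)}$ nondecreasing grid vectors and $e^{o(n)}$ sets $J$. A union bound completes the proof. ∎

By homogeneity, we may rescale $\widehat\beta$ as follows. For $\bullet=S$, it has least norm subject to $m\ge1/(q-1)$. For $\bullet=P$, it has least norm subject to the constraints in (1) and $\sum_{j\ge2}\log\{(q-1)g_j\}\ge0$.

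Put $\widehat U_i=(j(i)-1)/(q-1)$ for the retained subjects. By the Glivenko–Cantelli theorem, $\max_i|\widehat U_i-U_i|\to0$ in probability. Let $\Lambda$ be the infimum in (4). It is finite because $h(u)=u$ is feasible.

*Step 1: upper bound.* Fix $c$ and $h\in\mathcal C_\bullet$ with $\sigma(c,h)<\infty$. For $0<\eta<1/2$, define the bounded function

$$h_\eta(u)=h\{\eta^2+(1-\eta)u\}.$$

As $\eta\to0$, $h_\eta\to h$ on $(0,1]$ by left continuity. Also $h(u/2)\le h_\eta(u)\le\max\{h(u),h(1/2)\}$. Dominated convergence gives $\sigma(c,h_\eta)\to\sigma(c,h)$.

For $\bullet=S$ we have $h_\eta'\ge1-\eta$. For $\bullet=P$, put $w(u)=\min(u,1-u)$. Then $\log h'\le wh'-\log w$, and the right side is integrable. So $\log h'$ is integrable and $\int\log h_\eta'\to\int\log h'\ge0$.

Outside a countable set of $\eta$, the function $h_\eta$ is almost surely continuous at $U$. Fix such an $\eta$. Take $b_i=c^TV_i+h_\eta(\widehat U_i)$, $s=\sigma(c,h_\eta)$, and $J$ the set of discarded subjects. The law of large numbers gives $\bar D_J(b,s)\to0$. By Lemma 4, some $|\theta|\le s$ leaves residuals $[b_i+(W\theta)_i]_{\Delta_i}$ of Euclidean norm $o_P(\sqrt n)$.

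By the singular value bound, a change of size $o_P(1)$ in $\theta$ removes these residuals and lowers each censored score by a further $1/(q-1)$. Each $(q-1)g_j$ is then at least the average of $h_\eta'$ over the corresponding grid cell. Using Jensen's inequality when $\bullet=P$, the resulting vector becomes feasible after multiplication by a factor that tends to one as $\eta\to0$. Hence

$$|\widehat\beta|^2\le\Lambda+o_P(1).\tag{17}$$

*Step 2: lower bound.* We prove slightly more than is needed for $\widehat\beta$. Let $\beta_n$, with components $(c_n,\theta_n)$, be any random vector with $|\beta_n|\le|\widehat\beta|$. Suppose it gives the same scores as $\widehat\beta$ outside a set $J$ of size at most $\delta_nn$, where $\delta_n\to0$. We include the discarded subjects in $J$.

Let $h_n$ be piecewise linear with $h_n\{(j-1)/(q-1)\}=-X_{i_j}^T\widehat\beta$. Then $h_n\in\mathcal C_\bullet$. By (17), with probability tending to one, $\int h_n^2$ is bounded and $\sup|h_n|=O(\sqrt n)$. For $b_i=c_n^TV_i+h_n(\widehat U_i)$ we have $D_J(b,|\theta_n|)=0$. Lemma 4 gives $\bar D_J(b,|\theta_n|)\to0$ in probability.

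Every subsequence has a further subsequence along which these statements hold almost surely, and along which the empirical law of $(V_i,\widehat U_i,\Delta_i)_{i\notin J}$ converges weakly to that of $(V,U,\Delta)$. Fix such an outcome and a limit point $(c,s)$ of $(c_n,|\theta_n|)$. By Helly's theorem, we may assume that $h_n\to h$ at the continuity points in $(0,1)$ of a nondecreasing, left-continuous, square-integrable function $h$.

We claim that $h\in\mathcal C_\bullet$. For $\bullet=S$, the inequalities $h_n(u')-h_n(u)\ge u'-u$ for $u<u'$ pass to the limit. For $\bullet=P$, the measures $w\,dh_n$ have bounded mass, and by Jensen's inequality their mass is bounded away from zero. Any weak limit on $[0,1]$ equals $w\,dh$ on $(0,1)$. The relative entropy of the uniform law with respect to a probability measure $Q$ is $-\int\log(dQ_{\rm ac}/du)$, and it is weakly lower semicontinuous in $Q$ (Dupuis & Ellis, 1997, Lemma 1.4.3). Applying this after normalizing the masses gives

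$$\int\log h'\ge\liminf\int\log h_n'\ge0.$$

If $u_n\to u\in(0,1]$, then $\liminf h_n(u_n)\ge h(u)$, with convergence at continuity points in $(0,1)$. On $\{\Delta=1\}$, $U$ is almost surely such a point. On $\{\Delta=0\}$, the function $[\cdot]_0^2$ is nondecreasing. Skorokhod's representation and Fatou's lemma therefore give

$$E[c^TV+h(U)+sZ]_\Delta^2\le\kappa s^2.$$

Thus $\sigma(c,h)\le s$ and $|c|^2+s^2\ge\Lambda$. We conclude that

$$|\beta_n|^2\ge\Lambda-o_P(1).\tag{18}$$

*Step 3: the limit.* Take $\beta_n=\widehat\beta$. By (17), the pair $(c,h)$ in Step 2 minimizes (4), and $s=\sigma(c,h)$. The minimum is positive, since $c=0$ and $\sigma=0$ would force $h=0$ almost everywhere.

Both $\mathcal C_\bullet$ and $\sigma$ are convex. If two minimizers had different pairs $(c,\sigma)$, their midpoint would have a smaller objective. So the pair is unique, which proves the convergence in (5).

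All our estimators are equivariant under rotations fixing the columns of $\Theta$, and these rotations preserve the law of the data. This gives the assertion about $\xi$.

*Step 4: the Cox fit.* If $t/n^2\to\infty$, apply Proposition 2(a). If $t\to\infty$ and $t/n^2\to0$, Proposition 1 reduces the claim to $\Omega(t)\to0$ in probability.

Let $J=\{i:a_i^2>\sqrt t\}$, so that $|J|\le n/\sqrt t$. Take $\bullet=P$, and let $\beta_n$ be the projection of $\widehat\beta$ on the span of $\{X_i:i\notin J\}$. It gives the same scores outside $J$. By (17) and (18),

$$|\widehat\beta-\beta_n|^2=|\widehat\beta|^2-|\beta_n|^2\to0.$$

On the other hand, $\widehat\beta$ is a multiple of $\sum_ia_iX_i$, and subtracting $\beta_n$ does not change the coefficients indexed by $J$. The singular value bounds give

$$\frac{\sum_{i\in J}a_i^2}{|a|^2}=O_P\Big(\frac{|\widehat\beta-\beta_n|^2}{|\widehat\beta|^2}\Big)=o_P(1).$$

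Hence $\Omega(t)\le t^{-1/2}+n^{-1}\sum_{i\in J}a_i^2\to0$ in probability. ∎

*Proof of Corollary 1* Represent $\xi$ as the normalized projection of a standard normal vector $\mathbf Z$. By (5), $\widehat\beta$ is proportional to

$$\{1+o_P(1)\}\beta^*+\{\sigma_\bullet/c_\bullet+o_P(1)\}\mathbf Z/\sqrt p,$$

where the $o_P(1)$ terms are scalars. The maximum of $|\mathbf Z_l|$ is $\{1+o_P(1)\}\sqrt{2\log p}$ outside $\mathcal M$, and is $o_P(\sqrt{\log p})$ on $\mathcal M$. Both conclusions follow. ∎

### A.5 Proof of Proposition 4

Without censoring, (3) gives $\sigma(c,h)^2=E\{cV+h(U)\}^2/(\kappa-1)$. Put $\rho(h)=-\operatorname{corr}\{h(U),V\}$. This is nonnegative, because $h(U)$ is nonincreasing in $V$ given $\varepsilon$.

Minimizing over $c$ and an additive constant in $h$ gives $c=-\operatorname{Cov}\{h(U),V\}/\kappa$, with objective

$$\frac{\operatorname{Var}h(U)}{\kappa-1}\Big\{1-\frac{\rho(h)^2}\kappa\Big\}.\tag{19}$$

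Dividing $c$ by the square root of (19) gives (7) for $P$ and $S$.

For the oracle, put $Y=H(T)$ and apply Lemma 4 with $z_i=Y_i+z_0$ for bounded $z_0$. This is allowed because $\max_i|Y_i|=o_P(\sqrt n)$. The law of large numbers gives convergence of $\bar D_\emptyset$, uniformly for bounded $(c,z_0,s)$. As in Steps 1–3, the limit minimizes $c^2+E(cV+Y+z_0)^2/(\kappa-1)$. This gives (7) with $\rho_O$.

Let $F_Y$ and $p_Y$ be the distribution function and density of $Y$. The density is smooth, positive and bounded, and $U=F_Y(Y)$.

*(a)* Let $\Phi$ be the standard normal distribution function. For $h\in\mathcal C_P$, Jensen's inequality gives

$$\operatorname{sd}h(U)\ge\operatorname{Cov}\{h(U),\Phi^{-1}(U)\}=\int\Phi'(\Phi^{-1})\,dh\ge\exp\int\log\{\Phi'(\Phi^{-1})h'\}\ge(2\pi e)^{-1/2}.$$

Equality holds for $h=(2\pi e)^{-1/2}\Phi^{-1}$, which belongs to $\mathcal C_P$. This function minimizes the first factor in (19). Any minimizer of the product must therefore satisfy $\rho_P\ge\rho(\Phi^{-1})$.

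Put $\zeta=\Phi^{-1}\circ F_Y$. We use Gaussian integration by parts in $V$ and then Jensen's inequality, in the spirit of Gastwirth and Wolff (1968):

$$\rho(\Phi^{-1})=\vartheta E\zeta'(Y)\ge\vartheta e^{E\log\zeta'(Y)}=\vartheta\sqrt{2\pi e}\;e^{E\log p_Y(Y)}\ge\frac\vartheta{\operatorname{sd}Y}.$$

The last step is the maximum entropy property of the normal law. It is strict unless $Y$ is normal, that is, unless $\varepsilon$ is normal or constant. In that case $E(V\mid Y)$ is linear, so

$$\rho(h)=\rho_O\operatorname{corr}\{h(U),Y\}\le\rho_O.\tag{20}$$

This proves (a).

*(b)* Every $h\in\mathcal C_S$ satisfies $|h(u)-h(u')|\ge|u-u'|$, so the identity function minimizes the variance. As above,

$$\rho_S\ge\rho(\mathrm{id})=\sqrt{12}\,\vartheta\int p_Y^2.$$

Hodges and Lehmann (1956) showed that $12\operatorname{Var}(Y)(\int p_Y^2)^2\ge108/125$ for every density with finite variance. This gives the lower bound.

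Now let $\varepsilon$ be normal and suppose $\rho_S=\rho_O$. By (20), a minimizer $h$ is an affine function of $\Phi^{-1}$. Since $h'\ge1$, the derivative $h'$ exceeds one by a fixed amount on $[0.1,0.2]$. Let $h_1(u)$ be the length of $[0,u]\cap[0.1,0.2]$. Then $h-xh_1\in\mathcal C_S$ for small $x>0$. The derivative of (19) along this path at $x=0$ is

$$-\frac2{\kappa-1}\Big(1-\frac{\rho_O^2}\kappa\Big)\operatorname{Cov}\{h(U),h_1(U)\}<0.$$

This contradicts optimality and proves (b).

Finally, the limiting cosine $r$ in (7) is strictly increasing in $\rho_\bullet$, and the selection threshold equals $\sqrt{r^{-2}-1}$. For two new subjects, put $G=(V-V')/\sqrt2$. The limiting concordance index is

$$\frac12+2E\Big[\Big\{\Phi\Big(\frac{rG}{\sqrt{1-r^2}}\Big)-\frac12\Big\}\Big\{P(T<T'\mid G)-\frac12\Big\}\Big].$$

The second factor is nonnegative for $G>0$, nonpositive for $G<0$, and nonzero for large $|G|$. The index is therefore strictly increasing in $r$. ∎
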